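\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[mathscr]{eucal}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cls}{\mathfrak{P}}
\newcommand{\const}{\mathscr{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Sharp criteria for moment stability]{Sharp criteria for moment stability of stochastic processes with state-dependent jumps}
\author{Claude}
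\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider nonnegative adapted processes whose drift is at most a negative constant outside a bounded set, and whose jumps obey a state-dependent bound in conditional $L^p$, $p>1$. The bound may concern the centered jumps or only the upward ones. Steps that start in the bounded set are assumed to be bounded in $L^p$. Under a monotonicity and growth condition on the jump bound, we find the worst possible time-uniform tail up to constant factors. This gives necessary and sufficient integral tests for all such processes to have a bounded moment, or to be tight. Suppose, in particular, that the centered $p$-th moment at level $x$ is at most $\const(1+x^s)$. For $s<\min(p/2,p-1)$ all moments of order less than $p-1$ are bounded; for $s=\min(p/2,p-1)$ we compute the optimal order in terms of the constants; and for larger $s$ even tightness can fail. This is the sharp form of a theorem of Ganguly and Chatterjee. The result for upward jumps answers a question of Pemantle and Rosenthal. We also give an application to linear systems with bounded controls.
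\end{abstract}

\maketitle

\section{Introduction}

This paper concerns bounds on $\EE V(X_n)^r$ that hold uniformly in $n$, where $\{X_n\}$ is a process adapted to a filtration $\{\F_n\}$ and $V$ is a nonnegative function. For time-homogeneous Markov chains, such bounds usually come from the ergodic theorems of Foster--Lyapunov theory \cite{MT}. These theorems do not apply to time-varying systems, history-dependent controls or adversarial inputs. What one can often verify in such models is a bound on the jumps of $V_n=V(X_n)$, together with the drift condition
\begin{equation}\label{eq:drift}
\EE[V_{n+1}\mid\F_n]\le V_n-A\quad\text{on }\{X_n\notin\D\},
\end{equation}
where $A>0$ and $V$ is bounded on $\D$. The problem is to decide which moments these one-step conditions control. Throughout the introduction we assume \eqref{eq:drift}, and we assume that the steps starting in $\D$ are bounded in $L^p$; see Assumption \ref{ass}.

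Hajek \cite{Haj} treated jumps with exponential moments. Pemantle and Rosenthal \cite{PR} proved that if $\EE[|V_{n+1}-V_n|^p\mid\F_n]$ is bounded by a constant for some $p>2$, then $\sup_n\EE V_n^r<\infty$ for $r<p-1$, and that this range is optimal. A multidimensional version is in \cite{GCLK}. Kulik and Pavlyukevich \cite{KP} studied semimartingales with a polynomial restoring drift and jumps with bounded $p$-th moment; for a drift of constant size their range is again $r<p-1$. Constant bounds on the jumps exclude most systems with multiplicative noise. For this reason Ganguly and Chatterjee \cite{GC} introduced the centered, state-dependent condition
\begin{equation}\label{eq:GC}
\EE\big[\,|V_{n+1}-\EE[V_{n+1}\mid\F_n]|^p\,\big|\,\F_n\big]\le\const(1+V_n^s).
\end{equation}
Their main result \cite[Theorem 2.2]{GC} requires $p>2$ and $0\le s<p/2-1$. It bounds the moments of order $r<\varsigma(s,p)$, for an explicit exponent satisfying $\varsigma(s,p)\le p-1-ps/(p-2)$.

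We determine the exact range of $r$ under \eqref{eq:GC} for all $p>1$, $s\ge0$, $A>0$ and $\const>0$ (Corollary \ref{cor:power}). Put $s_*=\min(p/2,p-1)$. If $s<s_*$, the range is $r<p-1$, so the state dependence causes no loss. If $s=s_*$, the range depends on the constants; for $p>2$ it is
\[
r<\min\big(p-1,\ 2A\,\const^{-2/p}\big).
\]
If $s>s_*$, the process may tend to infinity in probability along a subsequence.

These statements follow from our main result, Theorem \ref{thm:main}, in which the right side of \eqref{eq:GC} is a general function $\varphi(V_n)$. To $\varphi$ we attach an explicit index function $\kappa_\varphi$. Suppose that, for large $x$, this index is nonincreasing and at least a constant multiple of $x^{-1/2}$. The theorem shows that the worst possible size of $\sup_n\PP(V_n\ge x)$ is then, up to constant factors,
\[
\min\Big\{1,\ \int_x^\infty\exp\Big(-\int_1^y\frac{\kappa_\varphi(u)}u\,du\Big)\frac{dy}y\Big\}.
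\]
One time-inhomogeneous Markov chain attains this order for all $x$ along the same sequence of times. We therefore obtain necessary and sufficient integral tests for general moments and for tightness, which also resolve logarithmic corrections to the critical growth of $\varphi$.

The theorem applies equally when only the upward jumps are controlled. Pemantle and Rosenthal \cite[Section 3]{PR} showed that their result can fail under the one-sided condition $\EE[((V_{n+1}-V_n)^+)^p\mid\F_n]\le\beta^p$. They asked whether it remains true for nonnegative processes when $A$ is large enough. Corollary \ref{cor:PR} shows that it does, and that the exact requirement is $A\ge(p-1)\beta$. We are not aware of an earlier answer.

Exponents given by a ratio of drift to variance are familiar from Lamperti's problem. See \cite{Lam,AIM} for passage times, \cite{MP,DKW} for stationary tails of homogeneous Markov chains, and \cite{GMPW} for chains with infinite variance. From this literature we take the use of power-like test functions, and of submartingales to bound the height of an excursion from below (see also \cite{BM}). The problem here differs in that there is no stationary law, and excursions on many scales can be timed so that they all contribute at one instant. Three ideas come from \cite{PR}: the last-exit decomposition, which is also used in \cite{GC}; the alignment of jumps with a fixed terminal time; and a chain that either moves up or falls to zero. In place of the $L^p$ martingale estimates of \cite{PR,GC}, we bound the length of an excursion by a short argument of good-$\lambda$ type, in the sense of \cite{Bur}. This argument loses only a constant factor, which allows us to reach the critical regime.

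Section \ref{sec:main} contains the framework, the main theorem and its proof, and a consequence for ergodic Markov chains. Section \ref{sec:app} treats linear systems with bounded controls in which the noise variance grows linearly with the state.

\medskip
\noindent{\em Notation and terminology:} We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $x^+=x\vee0$. The relation $g\asymp h$ means that $g/h$ lies between two positive constants. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on time. For a signed measure $\nu$, $|\nu|$ is its variation measure and $\|\nu\|_{TV}$ is the total mass of $|\nu|$. We set $e^{-\infty}=0$.

\section{Mathematical framework and main results}\label{sec:main}

Let $\{X_n\}_{n\ge0}$ be an $\{\F_n\}$-adapted process with values in a measurable space $\mathcal S$, and let $X_0=x_0$.

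\subsection{Uniform bounds for tails and moments}

\begin{assumption}\label{ass}
There are constants $p>1$ and $A>0$, a measurable function $V:\mathcal S\to[0,\infty)$, a measurable set $\D\subset\mathcal S$ and a locally bounded Borel function $\varphi:[0,\infty)\to(0,\infty)$ such that $V_n=V(X_n)$ has the following properties.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item The drift condition \eqref{eq:drift} holds for all $n$.
\item One of the following two conditions holds, the same one for all $n$:
\begin{align}
\EE\big[\,|V_{n+1}-\EE[V_{n+1}\mid\F_n]|^p\,\big|\,\F_n\big]&\le\varphi(V_n),\tag{C}\label{C}\\
\EE\big[((V_{n+1}-V_n)^+)^p\,\big|\,\F_n\big]&\le\varphi(V_n).\tag{U}\label{U}
\end{align}
\item $\sup_\D V<\infty$ and $B_0=\sup_n\EE\big[(\EE[V_{n+1}\mid\F_n])^p\,\ind_{\{X_n\in\D\}}\big]<\infty$.
\end{enumerate}
\end{assumption}

Conditions (a) and (c) are those of \cite[Assumption 2.1]{GC}. Fix $p$, $A$, $\varphi$ and a choice between \eqref{C} and \eqref{U}. Let $\cls$ be the class of all processes that satisfy Assumption \ref{ass} with these data.

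For $k\ge0$ and $z\ge-1$ define
\begin{equation}\label{eq:psi}
\psi_k(z)=\int_0^z\big((1+t)^k-1\big)\,dt\ \ge0,\qquad\text{so that}\qquad(1+z)^{1+k}=1+(1+k)\big(z+\psi_k(z)\big).
\end{equation}
We distinguish three cases. In each we define a normalized jump bound $b(x)$, $x>0$, and a function $\Gamma(k)$, $0\le k\le p-1$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l|l}
&\text{jump condition}&b(x)&\Gamma(k)\\\hline
\text{Case I}&\eqref{C},\ p>2&\varphi(x)^{2/p}/x&k/2\\
\text{Case II}&\eqref{C},\ 1<p\le2&\varphi(x)/x^{p-1}&\sup_{z\ge-1,\,z\ne0}\psi_k(z)/|z|^p\\
\text{Case III}&\eqref{U},\ p>1&\varphi(x)^{1/p}&k
\end{array}
\]
By Lemma \ref{lem:psi} below, $\Gamma$ is continuous and strictly increasing, with $\Gamma(0)=0$. The {\em index} of $\varphi$ is
\[
\kappa_\varphi(x)=\max\{k\in[0,p-1]:\ b(x)\Gamma(k)\le A\}.
\]
It equals $(p-1)\wedge\big(2Ax\,\varphi(x)^{-2/p}\big)$ in Case I, and $(p-1)\wedge\big(A\,\varphi(x)^{-1/p}\big)$ in Case III.

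A {\em gauge} is a nonincreasing function $\kappa:(0,\infty)\to(0,p-1]$ with $\inf_{x\ge1}\sqrt x\,\kappa(x)>0$. Given a gauge, put
\[
R(x)=\exp\Big(-\int_1^x\frac{\kappa(u)}u\,du\Big),\qquad H(x)=\int_x^\infty\frac{R(y)}y\,dy\in(0,\infty],\qquad x>0.
\]
Both functions are nonincreasing, and
\begin{equation}\label{eq:doubling}
R(\lambda x)\ge\lambda^{1-p}R(x),\qquad H(\lambda x)\ge\lambda^{1-p}H(x),\qquad\lambda\ge1.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\kappa$ be a gauge.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item Suppose that for some $\delta>0$
\begin{equation}\label{eq:up}
b(x)\Gamma(\kappa(x))\le A+x^{-\delta}\quad\text{for all large }x.
\end{equation}
Then every process in $\cls$ satisfies
\[
\sup_n\PP(V_n\ge x)\le C\,H(x),\qquad x\ge1.
\]
The constant depends on the process only through upper bounds for $V(x_0)$, $\sup_\D V$ and $B_0$.

\item Suppose that $\kappa\equiv p-1$, or that for some $\delta>0$
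\begin{equation}\label{eq:low}
b(x)\Gamma(\kappa(x))\ge A-x^{-\delta}\quad\text{for all large }x.
\end{equation}
Then $\cls$ contains a time-inhomogeneous Markov chain on $[0,\infty)$, with $X_0=0$, $V(x)=x$ and $\D=[0,A]$, such that for some $c>0$ and some deterministic times $N_m\uparrow\infty$,
\begin{equation}\label{eq:lowconc}
\liminf_{m\to\infty}\PP(X_{N_m}\ge x)\ge1-e^{-cH(x)},\qquad x\ge1.
\end{equation}

\item Suppose that the hypotheses of both {\rm(i)} and {\rm(ii)} hold, as they do if $\kappa_\varphi(x)=\kappa(x)$ for all large $x$. Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded. Then $\sup_n\EE\Phi(V_n)<\infty$ for every process in $\cls$ if and only if
\begin{equation}\label{eq:test}
\int_1^\infty\Phi(x)R(x)\,\frac{dx}x<\infty.
\end{equation}
Moreover, $\{V_n\}$ is tight for every process in $\cls$ if and only if $H(1)<\infty$.
\end{enumerate}
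\end{theorem}

\begin{remark}\leavevmode
\begin{itemize}[leftmargin=*]
\item Part (i) rests on Propositions \ref{prop:transfer} and \ref{prop:lyap}, and part (ii) on Propositions \ref{prop:reach} and \ref{prop:sync}. Informally, $R(y)$ is the order of the largest probability of climbing to level $y$ in a time of order $y$. A process can make one such attempt on each geometric scale $y\ge x$, and $H(x)$ adds up the chances of success.
\item Constant gauges give information on arbitrary $\varphi$. If $\kappa\equiv k$, then $H(x)=x^{-k}/k$. Hence the $r$-th moment is bounded for every process in $\cls$ if $r<\liminf_{x\to\infty}\kappa_\varphi(x)$, and is unbounded for some process if $r>\limsup_{x\to\infty}\kappa_\varphi(x)$. We do not give an exact criterion for general oscillating indices.
\end{itemize}
\end{remark}

We call a random variable $Y\ge0$, or its law, {\em admissible at $x$} if $\EE Y\le x-A$ and
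\[
\EE|Y-\EE Y|^p\le\varphi(x)\ \text{ in Cases I and II},\qquad\EE((Y-x)^+)^p\le\varphi(x)\ \text{ in Case III}.
\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Take $F$ and $J$ from Proposition \ref{prop:lyap}, and increase $J$ so that $J\ge V(x_0)\vee\sup_\D V$. On $\{V_n>J\}$, the conditional law of $V_{n+1}$ given $\F_n$ is a.s.\ admissible at $V_n$. Hence $\EE[F(V_{n+1})\mid\F_n]\le F(V_n)$ on this event. On $\{V_n\le J,\ X_n\notin\D\}$ we have $\EE[V_{n+1}\mid\F_n]\le J$. Therefore, under either \eqref{C} or \eqref{U},
\[
\EE\big[V_{n+1}^p\ind_{\{V_n\le J\}}\big]\le2^{p-1}\Big(B_0+J^p+\sup_{[0,J]}\varphi\Big).
\]
Since $F(y)\le2(1+y^p)$, Proposition \ref{prop:transfer} applies to $\{V_n\}$. As $F(y)\ge y/R(y)$, it gives the assertion for $x>J$. For $1\le x\le J$ it suffices to note that $H(x)\ge H(J)>0$.

(ii) Combine Propositions \ref{prop:reach} and \ref{prop:sync}.

(iii) Suppose first that $\kappa_\varphi=\kappa$ for large $x$. Then \eqref{eq:up} holds by the definition of the index. If $\kappa\not\equiv p-1$, then $\kappa(x)<p-1$ for large $x$, and continuity of $\Gamma$ gives $b(x)\Gamma(\kappa(x))=A$ there. So the hypothesis of (ii) holds as well.

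By Tonelli's theorem,
\begin{equation}\label{eq:tonelli}
\EE\Phi(V_n)=\Phi(0)+\int_0^\infty\PP(V_n\ge x)\,d\Phi(x),\qquad\int_1^\infty H\,d\Phi=\int_1^\infty\big(\Phi(y)-\Phi(1)\big)R(y)\,\frac{dy}y.
\end{equation}
Since $\Phi(y)\to\infty$, condition \eqref{eq:test} is equivalent to $\int_1^\infty H\,d\Phi<\infty$. Its sufficiency follows from (i). For the chain in (ii), Fatou's lemma gives
\[
\liminf_m\EE\Phi(X_{N_m})\ge\int_1^\infty(1-e^{-cH})\,d\Phi.
\]
If $H(1)=\infty$, then $H\equiv\infty$ and the right side is infinite. If $H(1)<\infty$, then $1-e^{-cH}\asymp H$ on $[1,\infty)$, and the right side is infinite whenever \eqref{eq:test} fails.

Finally, if $H(1)<\infty$, then $H(x)\to0$ and (i) gives tightness. If $H(1)=\infty$, then \eqref{eq:lowconc} says that $X_{N_m}\to\infty$ in probability.
\end{proof}

Before proving the propositions, we compare the theorem with the results of \cite{GC} and \cite{PR}. The first corollary has the hypotheses of \cite[Theorem 2.2]{GC}, without the restrictions on $p$ and $s$.

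\begin{corollary}\label{cor:power}
Consider \eqref{C} with $p>1$ and $\varphi(x)=\const(1+x^s)$, where $s\ge0$. Let $s_*=(p/2)\wedge(p-1)$ and
\[
\varsigma_*=\begin{cases}
p-1,&s<s_*,\\
(p-1)\wedge(2A\,\const^{-2/p}),&s=s_*,\ p>2,\\
\max\{k\in[0,p-1]:\ \const\,\Gamma(k)\le A\},&s=s_*,\ 1<p\le2,\\
0,&s>s_*.
\end{cases}
\]
For $r>0$, one has $\sup_n\EE V_n^r<\infty$ for every process in $\cls$ if and only if $r<\varsigma_*$. If $s>s_*$, some process in $\cls$ tends to infinity in probability along a subsequence.
\end{corollary}

\begin{proof}
If $s<s_*$, then $b(x)\to0$. If $s=s_*$, then $b(x)=b_\infty+O(x^{-s})$, where $b_\infty=\const^{2/p}$ in Case I and $b_\infty=\const$ in Case II. Here $b_\infty\Gamma(\varsigma_*)\le A$, with equality unless $\varsigma_*=p-1$. So for $s\le s_*$, Theorem \ref{thm:main}(iii) applies with $\kappa\equiv\varsigma_*$ and $R(x)=x^{-\varsigma_*}$.

If $s>s_*$, then $x^{-\vep}b(x)\to\infty$ for some $\vep\in(0,1/2)$. Since $\Gamma(k)\ge k/2$ by Lemma \ref{lem:psi}, the gauge $\kappa(x)=(p-1)\wedge x^{-\vep}$ satisfies \eqref{eq:low}. For this gauge $R$ is bounded away from zero, so $H\equiv\infty$. Now apply Theorem \ref{thm:main}(ii).
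\end{proof}

For example, let $p=6$. At $s=3/2$ the range in \cite{GC} is $r<11/4$, and no bound is given there for $s\ge2$. The corollary gives $r<5$ for all $s<3$. In the critical case with $p\le2$, Lemma \ref{lem:psi} shows that $\varsigma_*=p-1$ exactly when $\const\le pA$. For $p=2$, $s=1$ and $\const>2A$ it gives $\varsigma_*=A/(\const-A)$. This is smaller than the value $2A/\const$ suggested by the formula for $p>2$.

\begin{corollary}\label{cor:PR}
Consider \eqref{U} with $p>1$ and $\varphi\equiv\beta^p$, where $\beta>0$. For $r>0$, one has $\sup_n\EE V_n^r<\infty$ for every process in $\cls$ if and only if
\[
r<(p-1)\wedge(A/\beta).
\]
In particular, the whole range $r<p-1$ is obtained if and only if $A\ge(p-1)\beta$.
\end{corollary}

\begin{proof}
The index is the constant $(p-1)\wedge(A/\beta)$. Apply Theorem \ref{thm:main}(iii).
\end{proof}

In the question of \cite[Section 3]{PR} one has $X_n\ge0$, $V(x)=x$, $\D=[0,J]$ and $X_0\le J$. Assumption \ref{ass}(c) then holds with $B_0\le(J+\beta)^p$. The proof of Theorem \ref{thm:main}(i) uses only an upper bound for $V_0$, so $X_0$ may be random. Thus for $A\ge(p-1)\beta$ and $r<p-1$ the $r$-th moments are bounded by a constant depending only on $p,A,\beta,J,r$, which answers that question affirmatively.

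\begin{example}
In Case I, let $\varphi(x)=(\sigma^2x\log x)^{p/2}$ for large $x$, and put $a=2A/\sigma^2$. For large $x$ we have $\kappa_\varphi(x)=a/\log x$ and $R(x)\asymp(\log x)^{-a}$. All processes in $\cls$ are tight if and only if $\sigma^2<2A$, and the worst tail is then of order $(\log x)^{1-a}$. By contrast, an irreducible homogeneous chain on a countable space that satisfies Assumption \ref{ass} with finite $\D$ is positive recurrent by Foster's criterion, whatever $\varphi$ may be.

The test also decides borderline moments. In any of the three cases, suppose that $\kappa_\varphi(x)=r+a/\log x$ for large $x$, where $0<r<p-1$ and $a\ge0$. Then the $r$-th moment is bounded for every process in $\cls$ if and only if $a>1$.
\end{example}

The next two lemmas contain all the estimates that depend on which of the three cases holds.

\begin{lemma}\label{lem:psi}
Let $0<k\le k'\le p-1$ and $z\ge-1$.
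\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item With $C$ depending only on $p$, we have $|\psi_k(z)-kz^2/2|\le Ck|z|^3$ if $|z|\le1/2$, and $\psi_k(z)\le Ck|z|^p$ if $|z|\ge1/2$.
\item In each case $\Gamma$ is continuous on $[0,p-1]$, $\Gamma(0)=0$, $\Gamma(k)\ge k/2$, and
\begin{equation}\label{eq:Gamma}
\Gamma(k')\ge\big(1+(k'-k)/p^2\big)\Gamma(k).
\end{equation}
In Case II, $\Gamma(p-1)=1/p$, and $\Gamma(k)=k/(1+k)$ if $p=2$.
\item In Case II, for each $k_0\in(0,p-1)$ there is $K_0\ge1$ such that, for all $k\in(0,k_0]$, the supremum defining $\Gamma(k)$ is attained at a point $z_k$ with $1/K_0\le|z_k|\le K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:psi},
\begin{equation}\label{eq:mono}
\frac{1+k}k\,\psi_k(z)=(1+z)\,\frac{(1+z)^k-1}k-z.
\end{equation}
This expression equals $1$ at $z=-1$. It is nondecreasing in $k$, because $k\mapsto y^k$ is convex for $y>0$.

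(a) The first bound follows by integrating $|(1+t)^k-1-kt|\le Ckt^2$, which holds for $|t|\le1/2$. The second follows from $\psi_k\le\frac{kp}{p-1}\psi_{p-1}$.

(b) In each case $\frac{1+k}k\Gamma(k)$ is nondecreasing. This gives \eqref{eq:Gamma}, since
\[
\frac{k'(1+k)}{k(1+k')}=1+\frac{k'-k}{k(1+k')}.
\]
The other claims need proof only in Case II. There $|(1+t)^{p-1}-1|\le|t|^{p-1}$, so $\psi_{p-1}(z)\le|z|^p/p$. Letting $z\to\infty$ shows that $\Gamma(p-1)=1/p$. Also $\Gamma(k)\ge\psi_k(-1)=k/(1+k)\ge k/2$. If $p=2$, then $\frac{1+k}k\Gamma(k)\le2\Gamma(1)=1$, so $\Gamma(k)=k/(1+k)$. By \eqref{eq:psi}, $(1+k)\Gamma(k)$ is a supremum of continuous convex functions of $k$. It is therefore finite, convex and lower semicontinuous on $[0,p-1]$, and hence continuous.

(c) If $p=2$, take $z_k=-1$. If $p<2$, the function $\frac{1+k}k\psi_k(z)/|z|^p$ equals $1$ at $z=-1$ and is at most $\frac{1+k_0}{k_0}\psi_{k_0}(z)/|z|^p$. The latter tends to $0$ as $z\to0$ and as $z\to\infty$. The claim follows by compactness.
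\end{proof}

Put $\eta=(1\wedge(p-2))/5$ in Case I, and $\eta=(1\wedge(p-1))/3$ in Cases II and III.

\begin{lemma}\label{lem:step}
Suppose that $b(x)=O(\sqrt x)$ as $x\to\infty$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item There is $x_1$ such that for all $x\ge x_1$, all $k\in(0,p-1]$ and all $Y$ admissible at $x$,
\[
\EE(Y/x)^{1+k}\le\exp\Big\{\frac{\lambda_k}x\Big((1+x^{-\eta})\,b(x)\Gamma(k)-A\Big)\Big\}.
\]
Here $\lambda_k=1+k$ in Cases I and II, and $\lambda_k=1$ in Case III.
\item For each $k_0\in(0,p-1)$ there are $K\ge2$ and $x_2$ with the following property. If $x\ge x_2$, $k\in(0,k_0]$ and $b(x)\Gamma(k)\ge A(1+x^{-\eta})$, then some two-valued $Y\le Kx$ is admissible at $x$ and satisfies $\EE(Y/x)^{1+k}\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b=b(x)$. Throughout, $x$ is large, and all $O$-terms are uniform in $k$ and $Y$.

(a) In Cases I and II, adding a nonnegative constant to $Y$ increases the left side and does not change the centered moment. So we may assume that $\EE Y=m$, where $m=x-A$. Then $Z=Y/m-1$ satisfies $Z\ge-1$, $\EE Z=0$ and $\EE|Z|^p\le\varphi(x)/m^p$. By \eqref{eq:psi},
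\[
\EE(Y/x)^{1+k}=(1-A/x)^{1+k}\big(1+(1+k)\EE\psi_k(Z)\big)\le\exp\big\{(1+k)\big(\EE\psi_k(Z)-A/x\big)\big\}.
\]
It remains to show that $\EE\psi_k(Z)\le(1+x^{-\eta})\,b\,\Gamma(k)/x$. In Case II this follows from
\[
\EE\psi_k(Z)\le\Gamma(k)\,\EE|Z|^p\le\frac{b\,\Gamma(k)}x\Big(\frac xm\Big)^p.
\]
In Case I, the $L^p$ norm of $Z$ is at most $\theta=\sqrt{xb}/m=O(x^{-1/4})$. Lemma \ref{lem:psi}(a) gives
\[
\EE\psi_k(Z)\le\frac k2\theta^2+Ck(\theta^{p\wedge3}+\theta^p)=\frac{kb}{2x}\Big(1+O\big(x^{-(1\wedge(p-2))/4}\big)\Big),
\]
which suffices by the choice of $\eta$.

In Case III put $Z=Y/x-1$. Then $\EE Z\le-A/x$, and the $L^p$ norm of $Z^+$ is at most $\theta=b/x=O(x^{-1/2})$. Since $(1+z)^{1+k}\le1+z$ on $[-1,0]$, we have for all $z\ge-1$
\[
(1+z)^{1+k}\le1+z+kz^++(1+k)\psi_k(z^+).
\]
Hence, by Lemma \ref{lem:psi}(a),
\[
\EE(Y/x)^{1+k}\le1-\frac Ax+k\theta+Ck(\theta^{p\wedge2}+\theta^p)\le1+\frac{(1+x^{-\eta})kb-A}x.
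\]

(b) In each case we choose $Y=x(1+Z)$ with $\EE Z=-A/x$. By \eqref{eq:psi}, the inequality $\EE(Y/x)^{1+k}\ge1$ is then equivalent to $\EE\psi_k(Z)\ge A/x$.

In Case I let $Y=x-A\pm\sqrt{xb}$, with equal probabilities. Then $|Z|=O(x^{-1/4})$, so $0\le Y\le2x$. Also $\EE|Y-\EE Y|^p=\varphi(x)$ and $\EE Z^2\ge b/x$. By Lemma \ref{lem:psi}(a),
\[
\EE\psi_k(Z)\ge\frac{kb}{2x}\big(1-O(x^{-1/4})\big)\ge\frac Ax.
\]

In Case II let $z=z_k$ be as in Lemma \ref{lem:psi}(c), and put $\alpha=A/(x\psi_k(z))$. Then
\[
\alpha|z|^p=\frac A{x\Gamma(k)}\le\frac b{x(1+x^{-\eta})}.
\]
So both $\alpha$ and $w=(\alpha z+A/x)/(1-\alpha)$ are $O(x^{-1/2})$. Let $Z=z$ with probability $\alpha$, and $Z=-w$ otherwise. Then $0\le Y\le(1+K_0)x$, $\EE Z=-A/x$ and $\EE\psi_k(Z)\ge\alpha\psi_k(z)=A/x$. Moreover,
\[
\EE|Y-\EE Y|^p\le x^p|z+w|^p(\alpha+\alpha^p)=x^p\alpha|z|^p\big(1+O(x^{-(p-1)/2})\big)\le x^{p-1}b=\varphi(x).
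\]

In Case III we follow the third example in \cite[Section 3]{PR}. Let $Y=x+b$ with probability $(x-A)/(x+b)$, and $Y=0$ otherwise. Then $Y$ is admissible at $x$, $Y\le2x$, and
\[
\log\EE(Y/x)^{1+k}=\log\Big(1-\frac Ax\Big)+k\log\Big(1+\frac bx\Big)\ge-\frac Ax\big(1+O(x^{-1})\big)+\frac{kb}x\big(1-O(x^{-1/2})\big)\ge0.\qedhere
\]
\end{proof}

We turn to the upper bound. The first proposition converts a supermartingale property above a fixed level into a tail bound that is uniform in time.

\begin{proposition}\label{prop:transfer}
Let $F:[0,\infty)\to[0,\infty)$ be nondecreasing, positive on $(0,\infty)$, and such that $F(2y)\le2^pF(y)$ for all $y$. Let $J\ge1$ and $A,B>0$, and let $\{W_n\}$ be a nonnegative adapted process with $W_0\le J$. Suppose that, for all $n$,
\[
\EE[W_{n+1}\mid\F_n]\le W_n-A\quad\text{and}\quad\EE[F(W_{n+1})\mid\F_n]\le F(W_n)\qquad\text{on }\{W_n>J\},
\]
and $\EE[F(W_{n+1})\ind_{\{W_n\le J\}}]\le B$. Put $\tau_n=\inf\{t\ge1:W_{n+t}\le J\}$. Then, with $C$ depending only on $p$, $A$, $B$ and $F(1)$,
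\begin{align}
\PP(W_n\le J,\ \tau_n>t)&\le C/F(t),&&n\ge0,\ t=1,2,\dots,\label{eq:length}\\
\PP(W_N\ge x)&\le C\int_x^\infty\frac{dy}{F(y)},&&N\ge0,\ x>J.\label{eq:tail}
\end{align}
\end{proposition}

\begin{proof}
For $t\ge1$ let $E_{n,t}=\{W_n\le J,\ \tau_n>t\}\in\F_{n+t}$. These events decrease in $t$, and $W_{n+t}>J$ on $E_{n,t}$. Hence $\EE[F(W_{n+t})\ind_{E_{n,t}}]$ is nonincreasing in $t$, and is at most $B$. It follows that
\begin{equation}\label{eq:height}
\PP(E_{n,t}\cap\{W_{n+t}\ge y\})\le B/F(y),\qquad y>0.
\end{equation}
Summing the drift inequality from time $n+t$ up to time $n+\tau_n$ gives $A\,\EE[\tau_n-t\mid\F_{n+t}]\le W_{n+t}$ on $E_{n,t}$. By Markov's inequality,
\begin{equation}\label{eq:return}
\PP(\tau_n>2t\mid\F_{n+t})\le\frac{W_{n+t}}{At}\quad\text{on }E_{n,t}.
\end{equation}

Fix $n$, and put $g(t)=\PP(E_{n,t})$ and $\vep=2^{-p-1}$. Split $E_{n,2t}$ according to whether $W_{n+t}\ge\vep At$. By \eqref{eq:height} and \eqref{eq:return},
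\[
g(2t)\le\frac B{F(\vep At)}+\vep\,g(t).
\]
Multiplying by $F(2t)$ and using the growth condition on $F$, we get
\[
F(2t)g(2t)\le C+\tfrac12F(t)g(t).
\]
Thus $Fg$ is bounded along the powers of $2$. If $2^j\le t<2^{j+1}$, then $F(t)g(t)\le2^pF(2^j)g(2^j)$. This proves \eqref{eq:length}.

Now let $x>J$, and decompose according to the last visit to $[0,J]$ before time $N$. We use \eqref{eq:height} for $t\le x+1$ and \eqref{eq:length} for larger $t$:
\[
\PP(W_N\ge x)=\sum_{t=1}^N\PP(E_{N-t,t}\cap\{W_N\ge x\})\le\frac{2Bx}{F(x)}+\sum_{t>x+1}\frac C{F(t)}.
\]
The last sum is at most $C\int_x^\infty dy/F(y)$, and $x/F(x)\le2^p\int_x^{2x}dy/F(y)$. This proves \eqref{eq:tail}.
\end{proof}

From now on we write $f(y)=y/R(y)$ for $y>0$.

\begin{proposition}\label{prop:lyap}
Let $\kappa$ be a gauge satisfying \eqref{eq:up}, and let $0<\vep<\delta\wedge\eta$. Put $F(0)=0$ and
\[
F(y)=f(y)(1+y^{-\vep}),\qquad y>0.
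\]
Then $F$ is increasing, $F(2y)\le2^pF(y)$ and $F(y)\le2(1+y^p)$. Moreover, there is $J\ge1$ such that $\EE F(Y)\le F(x)$ whenever $x>J$ and $Y$ is admissible at $x$.
\end{proposition}

\begin{proof}
The first three properties follow from $F(y)=(y+y^{1-\vep})/R(y)$ and \eqref{eq:doubling}. Since $\Gamma(k)\ge k/2$ and $\kappa$ is a gauge, \eqref{eq:up} implies $b(x)=O(\sqrt x)$. So Lemma \ref{lem:step} applies.

Let $x$ be large, let $Y$ be admissible at $x$, and put $k=\kappa(x)$. As $\kappa$ is nonincreasing, $R(x)/R(y)\le(y/x)^k$ both for $y\ge x$ and for $0<y\le x$. Therefore
\begin{equation}\label{eq:major}
\EE F(Y)\le f(x)\Big(\EE(Y/x)^{1+k}+x^{-\vep}\,\EE(Y/x)^{1+k-\vep}\Big).
\end{equation}
By Lemma \ref{lem:step}(a) and \eqref{eq:up}, the first expectation on the right is at most $1+Cx^{-1-(\delta\wedge\eta)}$.

We claim that the second is at most $1-c/x$, with $c>0$ independent of $x$ and $Y$. If $k\le\vep$, its exponent lies in $[1/2,1]$, and Jensen's inequality gives the bound $(1-A/x)^{1/2}$. If $k>\vep$, then \eqref{eq:Gamma} gives
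\[
(1+x^{-\eta})\,b(x)\Gamma(k-\vep)\le\frac{(1+x^{-\eta})(A+x^{-\delta})}{1+\vep/p^2}.
\]
The right side tends to a limit smaller than $A$, so the claim follows from Lemma \ref{lem:step}(a).

Inserting both estimates in \eqref{eq:major}, we obtain
\[
\EE F(Y)-F(x)\le f(x)\big(Cx^{-1-(\delta\wedge\eta)}-cx^{-1-\vep}\big),
\]
which is negative for large $x$.
\end{proof}

For the lower bound we construct Markov chains on $[0,\infty)$. A {\em legal move from $x$} is the law of a random variable $Y\ge0$ that takes at most two values and satisfies the following:
\begin{itemize}
\item if $x>A$, then $Y$ is admissible at $x$;
\item if $0<x\le A$, then $Y=0$;
\item if $x=0$, then $\EE Y^p\le2^{-p}\varphi(0)$.
\end{itemize}
Since $\EE|Y-\EE Y|^p\le2^p\EE Y^p$, a chain that starts at $0$ and uses only legal moves belongs to $\cls$, with $V(x)=x$ and $\D=[0,A]$. Such a chain lives on a countable set, so no question of measurability arises. The deterministic move to $0$ is always legal, and the deterministic move to $x-A$ is legal from $x>A$. We write $T_L=\inf\{n:X_n\ge L\}$.

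\begin{proposition}\label{prop:reach}
Under the hypothesis of Theorem \ref{thm:main}{\rm(ii)}, there are $M,c>0$ and $L_*\ge1$ with the following property. For each $L\ge L_*$, some time-homogeneous chain with legal moves, started at $0$, satisfies
\begin{equation}\label{eq:reach}
\PP(T_L\le ML)\ge c\,R(L).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that $\kappa\equiv p-1$. From $0$ let the chain jump to $L$ with probability $\alpha=2^{-p}\varphi(0)L^{-p}$, and let all other transitions lead to $0$. For large $L$,
\[
\PP(T_L\le L)=1-(1-\alpha)^{\lfloor L\rfloor}\ge cL^{1-p}=cR(L).
\]

Now suppose that $\kappa\not\equiv p-1$, so that \eqref{eq:low} holds. Choose $k_0$ with $\lim_{x\to\infty}\kappa(x)<k_0<p-1$. Decreasing $\varphi$ only reduces the set of legal moves. We may therefore assume that
\[
b(x)\Gamma(\kappa(x))=A-x^{-\delta}\quad\text{for all large }x.
\]
Then \eqref{eq:up} also holds, and $b(x)=O(\sqrt x)$.

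\smallskip
{\em Step 1: a submartingale.} Take $K$ from Lemma \ref{lem:step}(b), fix $0<\vep<\delta\wedge\eta$, and define
\[
\tilde\kappa(u)=\kappa(u/K)+(1\vee u)^{-\vep},\qquad G(y)=\int_0^y\exp\Big(\int_1^v\frac{\tilde\kappa(u)}u\,du\Big)dv.
\]
The function $\tilde\kappa$ is nonincreasing and takes values in $(0,p]$. For $y\ge1$ the quantity
\[
\log\big(G'(y)R(y)\big)=\int_{1/K}^1\frac{\kappa(u)}u\,du-\int_{y/K}^y\frac{\kappa(u)}u\,du+\int_1^yu^{-1-\vep}\,du
\]
is bounded. Also $2^{-p-1}yG'(y)\le G(y)\le yG'(y)$. Hence $G\asymp f$ on $[1,\infty)$.

Let $x$ be large and put $k=\tilde\kappa(Kx)=\kappa(x)+(Kx)^{-\vep}$. Then $k\le k_0$, and by \eqref{eq:Gamma},
\[
b(x)\Gamma(k)\ge(A-x^{-\delta})\big(1+(Kx)^{-\vep}/p^2\big)\ge A(1+x^{-\eta}).
\]
Let $Y_x$ be the random variable given by Lemma \ref{lem:step}(b). Since $\tilde\kappa\ge k$ on $(0,Kx]$, we have $G'(v)\le G'(x)(v/x)^k$ for $0<v\le x$, and the reverse inequality for $x\le v\le Kx$. Integrating from $x$ to $y$ gives
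\[
G(y)-G(x)\ge\frac{xG'(x)}{1+k}\big((y/x)^{1+k}-1\big),\qquad0\le y\le Kx.
\]
Consequently $\EE G(Y_x)\ge G(x)$.

Fix $J\ge A\vee1$ so large that this inequality and the conclusion of Proposition \ref{prop:lyap} hold for all $x>J$. We define a chain that does not depend on $L$. From $x>J$ it moves according to the law of $Y_x$. From $(0,J]$ it moves to $0$. From $0$ it moves to $2J$ with probability $\frac12\wedge\big((4J)^{-p}\varphi(0)\big)$, and otherwise stays at $0$. All these moves are legal.

\smallskip
{\em Step 2: one excursion.} Let $\tau=\inf\{n\ge1:X_n\le J\}$. The drift condition gives $\EE\tau\le1+2J/A$. The first return to $0$ occurs by time $\tau+1$, so it has a finite mean $\mu$.

Let $L>2J$. Given $X_1=2J$, the process $G(X_{n\wedge\tau\wedge T_L})$, $n\ge1$, is a submartingale bounded by $G(KL)$. Hence
\[
G(2J)\le G(J)+G(KL)\,\PP(T_L<\tau\mid X_1=2J).
\]
Since $G(KL)\le Cf(L)$, there is $c_1>0$, independent of $L$, with $\PP(T_L<\tau)\ge2c_1/f(L)$.

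Proposition \ref{prop:transfer} applies to this chain, with $F$ from Proposition \ref{prop:lyap} and $B=F(2J)$. For an integer $t\ge L$, \eqref{eq:return} and \eqref{eq:length} give
\[
\PP(2t<T_L<\tau)\le\PP(\tau>2t,\ X_t<L)\le\frac L{At}\,\PP(\tau>t)\le\frac{CL}{t\,f(L)}.
\]
Take $t=\lceil M_1L\rceil$, where the constant $M_1\ge1$ is so large that the right side is at most $c_1/f(L)$. Call an excursion from $0$ {\em successful} if it reaches $[L,\infty)$ within $2t$ steps. The probability $\gamma$ of success satisfies $c_1/f(L)\le\gamma\le1/2$.

\smallskip
{\em Step 3: repeated excursions.} The excursions from $0$, including those of length one, are independent and identically distributed. Let $I$ be the index of the first successful one, and let $S$ be the total length of the earlier ones. Then
\[
\EE[S\mid I=i]\le\frac{(i-1)\mu}{1-\gamma}\le2\mu(i-1).
\]
So $\PP(S\le4\mu L\mid I=i)\ge1/2$ for $i\le\lceil L\rceil$. Therefore
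\[
\PP(T_L\le4\mu L+2t)\ge\tfrac12\PP(I\le\lceil L\rceil)\ge\tfrac12\big(1-e^{-\gamma L}\big)\ge\tfrac12\big(1-e^{-c_1R(L)}\big).
\]
Since $R(L)\le1$, this proves \eqref{eq:reach}.
\end{proof}

It remains to schedule attempts on all scales so that a success in any one of them is still visible at a common terminal time.

\begin{proposition}\label{prop:sync}
If the conclusion of Proposition \ref{prop:reach} holds, then some time-inhomogeneous Markov chain with legal moves, started at $0$, satisfies \eqref{eq:lowconc}.
\end{proposition}

\begin{proof}
Put $M'=\lceil3AM\rceil$ and $\rho=M'+2$. Fix an integer $\ell_0\ge L_*/(3A)$, and set
\[
\ell_j=\rho^j\ell_0,\qquad L_j=3A\ell_j,\qquad j\ge0.
\]
Let $Q_j$ be the transition kernel given by Proposition \ref{prop:reach} for $L=L_j$. We have $ML_j\le M'\ell_j$. By the pigeonhole principle there is $i_j\in\{1,\dots,M'\}$ such that the $Q_j$-chain started at $0$ satisfies
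\begin{equation}\label{eq:window}
\PP\big((i_j-1)\ell_j<T_{L_j}\le i_j\ell_j\big)\ge c_2R(L_j),
\end{equation}
where $c_2>0$ does not depend on $j$.

Fix $m\ge0$ and let $N=\ell_{m+1}$. We first construct a chain on the time interval $[0,N]$. Put
\[
a_j=N-(i_j+1)\ell_j\quad(0\le j\le m),\qquad e_j=N-\ell_j\quad(0\le j\le m+1).
\]
Then $e_{m+1}=0$, and $e_{j+1}<a_j<e_j$ by the choice of $\rho$. For $0\le n\le N$ define a barrier
\[
h(n)=A(N-n)+A\ell_{j(n)},
\]
where $j(n)$ is the largest $j$ with $\ell_j\le N-n$, and $j(n)=0$ if there is no such $j$. Start at $X_0=0$. From state $y$ at time $n<N$, move as follows:
\begin{itemize}
\item if $y\ge h(n)$, move to $y-A$;
\item if $y<h(n)$ and $a_j\le n<e_j$ for some $j\le m$, move according to $Q_j$;
\item otherwise move to $0$.
\end{itemize}
These moves are legal, because $h(n)>A$ for $n<N$.

We say that the chain reaches the barrier at time $n$ if $X_n\ge h(n)$. Since $h(n+1)\le h(n)-A$, it then follows the first rule until time $N$. In particular, if it reaches the barrier at a time $n\le e_i$, then
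\[
X_N=X_n-A(N-n)\ge A\ell_{j(n)}\ge A\ell_i.
\]

Suppose that the barrier has not been reached by time $e_{j+1}$. Then the chain is at $0$ at time $a_j$, and it follows $Q_j$ until it reaches the barrier or the time is $e_j$. The time window in \eqref{eq:window}, shifted by $a_j$, is $(N-2\ell_j,N-\ell_j]$. On this window $j(n)=j$ and $h(n)\le L_j$. So the conditional probability of reaching the barrier by time $e_j$ is at least $c_2R(L_j)$. Applying this for $j=m,m-1,\dots,i$, we obtain
\begin{equation}\label{eq:product}
\PP(X_N<A\ell_i)\le\exp\Big(-c_2\sum_{j=i}^mR(L_j)\Big),\qquad0\le i\le m.
\end{equation}

Now run the constructions for $m=0,1,2,\dots$ one after another, with a move to $0$ between consecutive runs. Let $N_m$ be the time at which run $m$ ends. Given $x\ge1$, let $i$ be the least index with $A\ell_i\ge x$. Then $L_i\le\lambda x$, where $\lambda=(3\rho)\vee L_0$. By monotonicity and \eqref{eq:doubling},
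\[
(\log\rho)\sum_{j\ge i}R(L_j)\ge H(L_i)\ge\lambda^{1-p}H(x).
\]
Letting $m\to\infty$ in \eqref{eq:product} proves \eqref{eq:lowconc}.
\end{proof}

\subsection{Ergodic Markov processes}

In \cite[Theorem 2.8]{GC}, moment bounds are used to pass from convergence in total variation to convergence in a weighted norm. With Theorem \ref{thm:main}, the same step works for every weight that satisfies \eqref{eq:test}.

\begin{corollary}
Let $\{X_n\}$ be a time-homogeneous Markov chain in $\cls$ with kernel $\mathcal P$, and suppose that $\|\mathcal P^n(x_0,\cdot)-\pi\|_{TV}\to0$ for a probability measure $\pi$. Let $\kappa$ be a gauge satisfying \eqref{eq:up}. Let $\Phi\ge0$ be continuous, nondecreasing and unbounded, and suppose that \eqref{eq:test} holds. Then
\[
\int\Phi(V)\,d\pi<\infty\qquad\text{and}\qquad\int\Phi(V)\,d|\mathcal P^n(x_0,\cdot)-\pi|\to0.
\]
In the setting of Corollary \ref{cor:power}, this applies to $\Phi(x)=x^r$ for all $0<r<\varsigma_*$.
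\end{corollary}

\begin{proof}
The bound of Theorem \ref{thm:main}(i) passes to the limit, so $\pi(V\ge x)\le CH(x)$ for $x\ge1$. By \eqref{eq:tonelli} we have $\int_1^\infty H\,d\Phi<\infty$, which gives the first claim. For $a\ge1$,
\[
\int\Phi(V)\,d|\mathcal P^n(x_0,\cdot)-\pi|\le\Phi(a)\,\|\mathcal P^n(x_0,\cdot)-\pi\|_{TV}+2C\int_a^\infty H\,d\Phi.
\]
Let $n\to\infty$ and then $a\to\infty$.
\end{proof}

\section{Application to linear stochastic control systems}\label{sec:app}

Consider the system in $\R^d$ given by
\begin{equation}\label{eq:system}
X_{n+1}=QX_n+u_n+w_{n+1},\qquad X_0=x_0,
\end{equation}
where $Q$ is an orthogonal matrix, the control $u_n$ is $\F_n$-measurable, and $\|u_n\|\le U$. For independent additive noise with bounded fourth moments, mean-square boundedness with a sufficiently large $U$ was proved in \cite{RCMHL}. Ganguly and Chatterjee \cite[Propositions 3.2 and 3.7]{GC} showed that any $U>0$ suffices for centered noise with moments of all orders. Their method allows the noise amplitude to grow like $\|X_n\|^g$ with $g<1/2$.

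We consider the critical growth $g=1/2$, where the size of $U$ matters. Suppose that $\{w_n\}$ is adapted and that, for some $p>2$ and $\sigma>0$,
\begin{equation}\label{eq:noise}
\begin{gathered}
\EE[w_{n+1}\mid\F_n]=0,\qquad\EE[\|w_{n+1}\|^2\mid\F_n]\le\sigma^2(1+\|X_n\|),\\
\EE[\|w_{n+1}\|^p\mid\F_n]\le C(1+\|X_n\|)^{p/2}.
\end{gathered}
\end{equation}
As in \cite{RCMHL,GC}, we use the radial projection $\operatorname{sat}$ onto the closed ball of radius $U$.

\begin{proposition}
Let $1\le r<p-1$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item If \eqref{eq:noise} holds and $U>r\sigma^2/2$, then the feedback $u_n=-Q\operatorname{sat}(X_n)$ in \eqref{eq:system} gives $\sup_n\EE\|X_n\|^r<\infty$.
\item Let $d=1$, $Q=1$ and $w_{n+1}=\sigma\sqrt{1+|X_n|}\,\xi_{n+1}$, where $\xi_{n+1}$ is standard normal and independent of $\F_n$. If $0<U<r\sigma^2/2$, then $\sup_n\EE|X_n|^r=\infty$ for every adapted control with $|u_n|\le U$.
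\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $k$ with $r<k<(p-1)\wedge(2U/\sigma^2)$, and put $q=1+k\in(2,p)$. Write $x=\|X_n\|$ and $w=w_{n+1}$. If $x>U$, then $\|QX_n+u_n\|=x-U$. Hence, as $x\to\infty$,
\[
\EE[\|X_{n+1}\|\mid\F_n]\le\big((x-U)^2+\sigma^2(1+x)\big)^{1/2}=x-(U-\sigma^2/2)+o(1),
\]
and $U-\sigma^2/2>0$. The Hessian of $\|\cdot\|^q$ at $y$ has operator norm $qk\|y\|^{q-2}$. By Taylor's formula,
\[
\EE[\|X_{n+1}\|^q\mid\F_n]\le(x-U)^q+\frac{qk}2\,\EE\big[\|w\|^2(x+\|w\|)^{q-2}\,\big|\,\F_n\big].
\]
For each $\vep>0$ we have $(x+\|w\|)^{q-2}\le(1+\vep)x^{q-2}+C_\vep\|w\|^{q-2}$. Also $\EE[\|w\|^q\mid\F_n]=O(x^{q/2})=o(x^k)$. The right side above is therefore at most
\[
x^q+qx^k\big(k\sigma^2/2-U+o(1)\big),
\]
which is less than $x^q$ for large $x$. On $\{\|X_n\|\le J\}$, the conditional $q$-th moment of $\|X_{n+1}\|$ is bounded, by \eqref{eq:noise}. So for large $J$, Proposition \ref{prop:transfer} applies with $W_n=\|X_n\|$ and $F(y)=y^q$. It gives $\sup_n\PP(\|X_n\|\ge x)\le Cx^{-k}$ for $x>J$. Since $k>r$, the assertion follows.

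(b) Choose $k$ with $2U/\sigma^2<k<r$, and put $q=1+k$. For $x\in\R$ and $|u|\le U$ let $Y=x+u+\sigma\sqrt{1+|x|}\,\xi_1$. By convexity and Lemma \ref{lem:psi}(a),
\[
|1+z|^q\ge1+qz+qkz^2/2-C|z|^3,\qquad z\in\R.
\]
Taking $z=Y/x-1$ gives, as $|x|\to\infty$ and uniformly in $u$,
\[
\EE|Y|^q\ge|x|^q+q|x|^k\big(k\sigma^2/2-U-o(1)\big).
\]
So there is $J$ such that $\EE|Y|^q\ge|x|^q+1$ for $|x|\ge J$. Let $g(y)=(|y|^q-J^q)^+$. On the compact set $\{|x|\le J,\ |u|\le U\}$, the function $\EE g(Y)$ is continuous and positive. Hence there is $c_0>0$ such that $\EE g(Y)\ge g(x)+c_0$ for all $x$ and $u$.

For $L>J$, let $g_L$ agree with $g$ on $[-L,L]$ and continue along the tangent lines outside this interval. Then $g_L$ is nonnegative, convex and $qL^k$-Lipschitz. By Jensen's inequality, $\EE g_L(Y)\ge g_L(x)-qUL^k$ for all $x$. If $|x|\le L/2$ and $L$ is large, then
\[
\EE g_L(Y)\ge\EE g(Y)-\EE\big[|Y|^q\ind_{\{|Y|>L\}}\big]\ge g_L(x)+c_0/2,
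\]
because $Y$ is Gaussian with $|\EE Y|\le L/2+U$ and variance $O(L)$.

Suppose that $\sup_n\EE|X_n|^r<\infty$. Then, for all $n$,
\[
\EE g_L(X_{n+1})-\EE g_L(X_n)\ge\frac{c_0}2-\Big(\frac{c_0}2+qUL^k\Big)\PP(|X_n|>L/2)\ge\frac{c_0}2-CL^{k-r}.
\]
For a fixed large $L$ this forces $\EE g_L(X_n)\to\infty$. That is impossible, since $g_L(y)\le qL^k|y|$ and $r\ge1$.
\end{proof}

The noise in (b) satisfies \eqref{eq:noise} for every $p$, so the constant $r\sigma^2/2$ in (a) cannot be lowered, even with history-dependent controls. The proposition makes no claim about the boundary case $U=r\sigma^2/2$.

\end{document}
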